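# A Short Proof of an Existence Theorem for Generalized Vector Equilibrium Problems with Trifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiang, Chadli and Yao proved that a generalized vector equilibrium problem in Hausdorff topological vector spaces has a strong solution under convexity, semicontinuity, pseudomonotonicity-type and coercivity conditions. We give a short proof of their theorem in its full generality. A finite covering reduces the problem to one polytope, where one triangulation and one application of Brouwer's theorem finish the argument. The same two steps yield their existence theorems for cone-concave-convex trifunctions, whose published proofs contain an incorrect scalarization step.

**Key words:** Generalized vector equilibrium problems, Strong solutions, Brouwer's fixed point theorem

## 1. Introduction

Let $X$ and $Y$ be real Hausdorff topological vector spaces, $K\subset X$ a nonempty convex set, and $D\subset Y$ a nonempty set. We write $T:K\to 2^D$ for a mapping whose values are subsets of $D$. Let $\mathcal Z$ be a real topological vector space, ordered by a closed convex cone $C\ne\mathcal Z$ with nonempty interior $\operatorname{Int}C$. These assumptions are in force throughout.

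Given $T$ and a trifunction $f:K\times D\times K\to\mathcal Z$, the generalized vector equilibrium problem (GVEP) asks for

$$\widehat x\in K\ \text{ and }\ \widehat y\in T(\widehat x)\quad\text{with}\quad f(\widehat x,\widehat y,u)\notin-\operatorname{Int}C\quad\text{for all }u\in K.$$

The point $\widehat x$ is then a *strong solution*. If $\widehat y$ is allowed to vary with $u$, it is a *weak solution*.

The principal existence theorem of Chiang, Chadli and Yao (2004) is their Theorem 3.1. Its proof applies the generalized Fan-KKM theorem of Shioji (1991) to solve the problem on every polytope in $K$. A finite intersection argument and a passage to the limit then settle the case of compact $K$. A second such argument settles the general case.

Shioji's theorem could be replaced there by the fixed point results of Ha (1980) or Lassonde (1990), which extend the theorem of Kakutani (1941) to compositions passing through Hausdorff topological vector spaces. This is the most elementary earlier route known to us. It still requires proving a multi-valued fixed point theorem, converting it into an intersection theorem, and carrying out both limiting arguments.

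In this paper we go directly to Brouwer's theorem. If there is no solution, a finite covering shows that the problem restricted to some polytope has none. On that polytope we write down a continuous self-map without a fixed point. No KKM theorem or multi-valued fixed point theorem is used, and no family of approximate solutions is constructed.

The devices we use are classical. Condition (v) below and its use along segments go back to Brézis, Nirenberg and Stampacchia (1972). Combining finitely many points with continuous weights follows Browder (1968), and our self-map is modelled on that of Nash (1951). Piecewise affine interpolation of a multi-valued mapping is Kakutani's idea; see also Cellina (1969) on approximation of graphs. The closest earlier results are those of Ha and Lassonde. Our Lemma 3.2 could be deduced from Lassonde's theorem, so we do not claim its statement as new. Our contribution is the shorter complete argument and its application to the other existence theorems of Chiang, Chadli and Yao.

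Section 2 contains the definitions and the textbook facts we need. Section 3 proves the main theorem, followed by a companion theorem for concave-convex trifunctions. Section 4 derives Theorems 3.2 and 3.3 of Chiang, Chadli and Yao and explains the gap in their proofs.

We denote the convex hull of $A$ by $\operatorname{co}(A)$ and put $[x,u]=\operatorname{co}\{x,u\}$. A *polytope* is the convex hull of a nonempty finite set.

## 2. Preliminaries

The mapping $T$ is *upper semicontinuous* if its values are compact and $\{x\in K:T(x)\subset V\}$ is open in $K$ for every open $V\subset Y$. A function $\varphi$ from a topological space to $\mathcal Z$ is *$C$-upper semicontinuous* if $\varphi^{-1}(z-\operatorname{Int}C)$ is open for every $z\in\mathcal Z$.

We use three notions of convexity. In each, the condition is required for all points of the convex domain and all $t\in[0,1]$.

(i) A bifunction $h:K\times K\to\mathcal Z$ is *$C$-quasiconvex-like* if
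$$h(x,tu+(1-t)u')\in\big(h(x,u)-C\big)\cup\big(h(x,u')-C\big).$$

(ii) It is *vector $0$-diagonally convex* if $\sum_j t_jh(x,u_j)\notin-\operatorname{Int}C$ whenever $x=\sum_jt_ju_j$ is a convex combination of points of $K$.

(iii) A function $\varphi$ is *$C$-convex* if
$$\varphi(tu+(1-t)u')\in t\varphi(u)+(1-t)\varphi(u')-C,$$
and *$C$-concave* if $-\varphi$ is $C$-convex. Chiang, Chadli and Yao put $\operatorname{Int}C\cup\{0\}$ in place of $C$ here, so their condition implies ours.

Recall that $\operatorname{Int}C$ is convex, that $\operatorname{Int}C+C\subset\operatorname{Int}C$, and that $C\cap(-\operatorname{Int}C)=\emptyset$ because $C\neq\mathcal Z$.

For $A\subset K$ and $(x,y)\in K\times D$, put

$$G_A=\{(x,y):x\in A,\ y\in T(x)\},\qquad P(x,y)=\{u\in K:f(x,y,u)\in-\operatorname{Int}C\}.$$

Thus (GVEP) has a strong solution exactly when $P(g)=\emptyset$ for some $g\in G_K$.

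**PROPOSITION 2.1.**

(i) *If $T$ is upper semicontinuous and $A\subset K$ is compact, then $G_A$ is compact.*

(ii) *If $A,B\subset X$ are nonempty, compact and convex, then $\operatorname{co}(A\cup B)$ is compact.*

*Proof.* (i) Cover $G_A$ by open subsets of $X\times Y$. For $x\in A$, finitely many of them cover $\{x\}\times T(x)$. By the tube lemma, their union contains a product $U\times V$ of open sets with $x\in U$ and $T(x)\subset V$. By upper semicontinuity, we may shrink $U$ so that $G_{U\cap A}\subset U\times V$. Finitely many such sets $U$ cover $A$.

(ii) This set is the image of $[0,1]\times A\times B$ under $(t,a,b)\mapsto ta+(1-t)b$. □

Every topological vector space is completely regular: given a point $g$ in an open set $O$, some continuous function with values in $[0,1]$ equals $1$ at $g$ and vanishes outside $O$. The linear span of a polytope in $X$ carries the Euclidean topology, and we measure diameters by any fixed norm on that span. A polytope has finite triangulations whose simplices have arbitrarily small diameter. Apart from these facts, we need only the following.

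**THEOREM 2.2. (Brouwer)** *Every continuous map of a polytope into itself has a fixed point.*

## 3. Existence Results

We begin with the main theorem.

**THEOREM 3.1.** *Let $T:K\to2^D$ and $f:K\times D\times K\to\mathcal Z$ satisfy the following conditions.*

(i) *$f(x,y,x)\notin-\operatorname{Int}C$ whenever $x\in K$ and $y\in T(x)$.*

(ii) *$T$ is upper semicontinuous with nonempty convex values.*

(iii) *For each $y\in D$, the bifunction $f(\cdot,y,\cdot)$ is $C$-quasiconvex-like or vector $0$-diagonally convex.*

(iv) *For each $u\in K$ and each polytope $\Delta\subset K$, the function $f(\cdot,\cdot,u)$ is $C$-upper semicontinuous on $\Delta\times D$.*

(v) *If $u\in K$, if a net $(x_\alpha,y_\alpha)$ converges to $(x,y)$ in $K\times D$, and if $f(x_\alpha,y_\alpha,u')\notin-\operatorname{Int}C$ for all $\alpha$ and all $u'\in[x,u]$, then $f(x,y,u)\notin-\operatorname{Int}C$.*

(vi) *There are nonempty compact sets $K_0,K_1\subset K$, with $K_1$ convex, such that for every $x\in K\setminus K_0$ and $y\in T(x)$, some $u\in K_1$ satisfies $f(x,y,u)\in-\operatorname{Int}C$.*

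*Then* (GVEP) *has a strong solution.*

**REMARK 3.1.**

(i) This statement contains Theorem 3.1 of Chiang, Chadli and Yao (2004). They assume in addition that $D$ is closed and that the point $u$ in (vi) is independent of $y$.

(ii) Some result of the strength of Brouwer's theorem is unavoidable. For a continuous self-map $h$ of a polytope $K\subset\mathbb R^n$, take $D=T(x)=\{0\}$, $C=[0,\infty)$ and $f(x,y,u)=\langle x-h(x),u-x\rangle$. All the conditions hold, and every solution is a fixed point of $h$.

The proof consists of two lemmas. For $A,B\subset K$, say that $B$ *blocks* $A$ if $P(g)\cap B\ne\emptyset$ for every $g\in G_A$. The absence of a strong solution means that $K$ blocks itself. Condition (vi) says that $K_1$ blocks $K\setminus K_0$.

**LEMMA 3.1.** *Assume conditions* (ii), (v) *and* (vi). *If $K$ blocks itself, then some polytope $\Delta\subset K$ blocks itself.*

*Proof.* We first show:

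$(*)$ *If a convex set $L\subset K$ blocks a nonempty compact set $A\subset L$, then some polytope in $L$ blocks $A$.*

Given $g=(x,y)\in G_A$, choose $u\in P(g)\cap L$. By (v), $g$ is not in the closure of $\{g'\in K\times D:P(g')\cap[x,u]=\emptyset\}$. Hence $P(g')$ meets the segment $[x,u]\subset L$ for all $g'$ in an open neighborhood of $g$. Finitely many of these neighborhoods cover the compact set $G_A$. The convex hull of the corresponding segments is the required polytope.

By $(*)$, some polytope $Q\subset K$ blocks $K_0$. By (vi), the compact convex set $L=\operatorname{co}(Q\cup K_1)$ blocks all of $K$, and so blocks itself. By $(*)$ again, some polytope $\Delta\subset L$ blocks $L$, and so blocks itself. □

**LEMMA 3.2.** *Assume condition* (iv). *Let $\Delta\subset K$ be a polytope, and let $\Gamma\subset\Delta\times D$ be a compact set whose fibre $\{y:(x,y)\in\Gamma\}$ is nonempty and convex for every $x\in\Delta$. If*

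$$x\notin\operatorname{co}P(x,y)\qquad\text{for all }(x,y)\in\Gamma,\tag{1}$$

*then $P(g)\cap\Delta=\emptyset$ for some $g\in\Gamma$.*

*Proof.* Suppose not. Given $g\in\Gamma$, choose $u\in P(g)\cap\Delta$. By (iv), the set $\{g'\in\Gamma:u\in P(g')\}$ is open in $\Gamma$. Complete regularity gives a continuous $\varphi:X\times Y\to[0,1]$ with $\varphi(g)=1$ such that $u\in P(g')$ whenever $g'\in\Gamma$ and $\varphi(g')>0$.

Select finitely many such pairs $(u_i,\varphi_i)$, $1\le i\le n$, for which the sets $\{\varphi_i>0\}$ cover $\Gamma$. Define a continuous map $v:\Delta\times Y\to X$ by

$$v(x,y)=\frac1n\sum_{i=1}^n\varphi_i(x,y)\,(u_i-x).$$

This map has no zero on $\Gamma$. Indeed, at such a zero, $x$ would be a convex combination of those $u_i$ with $\varphi_i(x,y)>0$, contrary to (1).

Let $m=\dim\Delta$, and let $\Sigma$ be the standard simplex in $\mathbb R^{m+1}$. The set

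$$S=\Big\{(g_0,\dots,g_m,t)\in\Gamma^{m+1}\times\Sigma:\ v\Big(\sum_{j=0}^m t_jg_j\Big)=0\Big\}$$

is closed in $\Gamma^{m+1}\times\Sigma$, hence compact. Write $g_j=(x_j,y_j)$. At a point of $S$, the $x_j$ cannot all coincide, since convexity of the fibres would then put $\sum_jt_jg_j$ in $\Gamma$. By continuity and compactness, there is therefore a $\delta>0$ such that

$$\operatorname{diam}\{x_0,\dots,x_m\}\ge\delta\quad\text{throughout }S.\tag{2}$$

If $S$ is empty, any $\delta$ will do.

Triangulate $\Delta$ into simplices of diameter less than $\delta$. For each vertex $a$, choose a point $\sigma(a)=(a,y_a)\in\Gamma$, and extend $\sigma$ affinely over each simplex. This gives a continuous map $\sigma:\Delta\to\Delta\times Y$ such that the first coordinate of $\sigma(x)$ is $x$. Every $x\in\Delta$ lies in a simplex with $m+1$ vertices, so (2) shows that $v(\sigma(x))\ne0$.

Now $x+v(\sigma(x))$ is a convex combination of $x,u_1,\dots,u_n$. Thus $x\mapsto x+v(\sigma(x))$ is a continuous self-map of $\Delta$ without a fixed point, contradicting Theorem 2.2. □

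*Proof of Theorem 3.1.* We check that $x\notin\operatorname{co}P(x,y)$ for every $(x,y)\in G_K$. If $f(\cdot,y,\cdot)$ is $C$-quasiconvex-like, then $P(x,y)$ is convex, and it omits $x$ by (i). If $f(\cdot,y,\cdot)$ is vector $0$-diagonally convex, then a convex combination $x=\sum_jt_ju_j$ with $u_j\in P(x,y)$ is impossible, because it would give $\sum_jt_jf(x,y,u_j)\in-\operatorname{Int}C$.

Hence Lemma 3.2, with $\Gamma=G_\Delta$, shows that no polytope $\Delta\subset K$ blocks itself. By Lemma 3.1, $K$ does not block itself, so a strong solution exists. □

This completes the proof of the main theorem. We next consider the case where the condition on $f(x,y,x)$ is known for only one $y\in T(x)$. The idea is to discard the points $y$ at which it fails. The same device is familiar from the Gale–Nikaidô–Debreu lemma; see Gourdel *et al.* (2026, Remark 3.1).

**THEOREM 3.2.** *Assume conditions* (ii), (iv), (v) *and* (vi) *of Theorem 3.1, together with the following.*

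(a) *For each $x\in K$, some $y\in T(x)$ satisfies $f(x,y,x)\in C$.*

(b) *For each $(x,y)\in K\times D$, the function $f(x,y,\cdot)$ is $C$-convex on $K$.*

(c) *For each $x\in K$, the function $f(x,\cdot,x)$ is $C$-concave on $T(x)$.*

*Then* (GVEP) *has a strong solution.*

*Proof.* By Lemma 3.1, it suffices to show that no polytope $\Delta=\operatorname{co}\{e_1,\dots,e_r\}\subset K$ blocks itself. We apply Lemma 3.2 to

$$\Gamma=\{(x,y)\in G_\Delta:f(x,y,x)\in C\}.$$

Its fibres are nonempty by (a) and convex by (c). For $(x,y)\in\Gamma$, the set $P(x,y)$ is convex by (b) and omits $x$, so (1) holds. It remains to show that $\Gamma$ is closed in the compact set $G_\Delta$.

Let $(x,y)\in G_\Delta$ with $z=f(x,y,x)\notin C$. Since $C$ is closed, there is a $w\in\operatorname{Int}C$ with $z+w\notin C$. The open convex set $W=z+w-\operatorname{Int}C$ contains $z$, is disjoint from $C$, and satisfies $W-C\subset W$.

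Choose $t\in(0,1]$ so small that $(1-t)z+tf(x,y,e_i)\in W$ for all $i$, and put $a_i=(1-t)x+te_i$. By (b), $f(x,y,a_i)\in W$. By (iv), $f(x',y',a_i)\in W$ for all $i$ and all $(x',y')\in G_\Delta$ near $(x,y)$. For these points, (b) gives

$$f(x',y',u)\in W\qquad\text{for all }u\in\operatorname{co}\{a_1,\dots,a_r\}=x+t(\Delta-x).$$

The set $x+t(\Delta-x)$ is a neighborhood of $x$ in $\Delta$. To see this, describe $\Delta$ in its span by finitely many affine inequalities, and let $x'\in\Delta$. The point $x+(x'-x)/t$ satisfies those that are equalities at $x$, and it satisfies the others if $x'$ is close to $x$.

We may therefore take $u=x'$ above. Thus $f(x',y',x')\notin C$ for all $(x',y')\in G_\Delta$ near $(x,y)$, and $\Gamma$ is closed. □

## 4. Weak Solutions and Scalarization

The remaining main results of Chiang, Chadli and Yao follow from a special case of Theorem 3.2.

**COROLLARY 4.1.** *Assume conditions* (ii) *and* (vi) *of Theorem 3.1 and conditions* (a)–(c) *of Theorem 3.2. If $f(\cdot,\cdot,u)$ is $C$-upper semicontinuous on $K\times D$ for every $u\in K$, then* (GVEP) *has a strong solution, and hence a weak one.*

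*Proof.* Condition (iv) follows by restriction. Condition (v) follows on taking $u'=u$, since $\{g\in K\times D:u\notin P(g)\}$ is closed in $K\times D$. Now apply Theorem 3.2. □

The hypotheses of each of Theorems 3.2, 3.3, 4.2 and 4.3 of Chiang, Chadli and Yao (2004) imply those of Corollary 4.1, so all four theorems follow. In particular, the net condition (vi) of their Theorem 3.2 can be omitted. So can the pseudomonotonicity assumption (GPM) in their Theorems 4.2 and 4.3.

**REMARK 4.1.** The published proofs of those theorems use the scalarization $\psi(z)=\max_{\lambda\in B}\langle\lambda,z\rangle$, where $B$ is a base of the dual cone of $C$. They rely on Proposition 2.5(ii) of that paper, which asserts that $\psi\circ\varphi$ is concave when $\varphi$ is $C$-concave. This is false: for $C=\mathbb R^2_+$, $\psi(z)=\max(z_1,z_2)$ and $\varphi(y)=(y,-y)$, the composition is $|y|$.

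The assertion is used there to show that a given weak solution is strong, and this conclusion can also fail. Take $C=\mathbb R_+^2$, $K=[-1,1]^2$, $T(x)=D=[0,3]$, and

$$f(x,y,u)=\big(\langle a(y),u-x\rangle,\ \langle b(y),u-x\rangle\big),\qquad a(y)=(y-1,-1),\quad b(y)=(-1,2-y).$$

The sets $K$ and $D$ are compact, and $f$ is continuous, affine in each of $y$ and $u$, and zero when $u=x$. All hypotheses of their Theorem 3.3 therefore hold.

Since $a(0)+a(3)+b(0)=0$, every $u\in K$ has a nonnegative inner product with one of these three vectors. Hence $x=0$ is a weak solution. For any $y\in[0,3]$, however, the point $u=(1-y/3,\,y/3)\in K$ gives

$$f(0,y,u)=-\tfrac13(y^2-3y+3)\,(1,1)\in-\operatorname{Int}C,$$

so $x=0$ is not a strong solution. The existence statements themselves remain true by Corollary 4.1, and this gap does not affect the published proof of their Theorem 3.1.
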